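# Association testing for copy number variation under arbitrary batch effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A case-control study of copy number variation compares the frequencies of latent states in two cohorts whose probes may behave differently. We allow this batch effect to be arbitrary: the $p$ probes of a bin are independent given the state, and every state, probe and cohort has its own unknown distribution. We construct one test that keeps its level at every sample size and is nearly uniformly most powerful. At every Gaussian alternative, for any fixed number of states, it needs at most $n\cdot\mathrm{poly}(p,\log n)$ observations to detect what any valid test detects with $n$. We then find the sharp testing boundary for rare variants. For a fixed relative risk, it is the sparse mixture detection boundary of the data with the most informative probe deleted.

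## 1. Introduction

Copy number variation (CNV) contributes to many diseases, but copy numbers are observed only through noisy probes. Cases and controls are often measured in different batches, so a difference between their intensities need not reflect a difference in copy number. Barnes et al. [4] addressed this with a parametric mixture likelihood. Wang, Wang, Wu and Xi [20] give each cohort its own probe-specific Gaussian means and variances, and test only the mixing proportions. They prove consistency results and calibrate their statistic by a chi-square law. Their work leaves open how much power is possible when a test must be valid whatever the batch effect is.

Sharp results for rare signals mostly concern a different null hypothesis, the absence of carriers. Ingster [15], Donoho and Jin [10], and Cai, Jeng and Jin [7] found detection boundaries for sparse Gaussian mixtures. Theorem 2.8 of [20] is also of this type, and Stoepker, Castro and Arias-Castro [18] study detection from ranks. The closest work on frequencies is that of Cai, Jin and Low [8]. They show that the weight of a sparse Gaussian component can be estimated throughout the region where it can be detected. This uses the Gaussian shape to extrapolate from visible carriers to invisible ones.

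Without a parametric shape, three conditionally independent measurements identify the proportions under a rank condition [14, 2]. Gassiat, Rousseau and Vernet [12] obtain efficient estimators at a fixed, identifiable mixture by binning. Abraham, Gassiat and Naulet [1] study the loss of identifiability in two-state hidden Markov models on a finite alphabet. These results do not cover rare states recognized only in the tails. General testing theory does not settle the question either. It characterizes power by Hellinger distance when the hypotheses are convex or have controlled metric entropy [5, 11], and our null hypothesis has neither property.

In this paper we prove that Hellinger distance nevertheless characterizes the attainable power, and that one test nearly attains it at all regular alternatives (Theorem 2.3). No identifiability, separation or lower bound on the frequencies is required. We then determine when this distance is large enough for rare variants (Theorems 2.5 and 2.6). In contrast with [8], there is a region where carriers are detectable in both cohorts but no valid test can compare their frequencies. This region disappears when the signal is spread over many probes (Theorem 2.7).

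## 2. Methods

### 2.1. Model formulation

Consider a bin of $p$ probes and $K\ge2$ copy number states. A model for one cohort is $\theta=(\alpha,(F_{kj}))$, with law
$$P_\theta=\sum_{k=1}^K\alpha_k\,F_{k1}\otimes\cdots\otimes F_{kp}.$$
The $F_{kj}$ are arbitrary probability measures on $\mathbb R$, and some $\alpha_k$ may vanish. We observe independent samples of sizes $n_d,n_c\ge3$ from $P_{\theta^d}$ (cases) and $P_{\theta^c}$ (controls).

To name the states, one may fix for each probe a partition of $\mathbb R$ into at most $K$ intervals, called windows. The *summary* of $\theta$ consists of $\alpha$ and the masses that the $F_{kj}$ give to the windows. The null hypothesis $H_0$ can be any set of pairs $(\theta^d,\theta^c)$ defined through their summaries.

The main example is $\alpha^d=\alpha^c$, possibly with the requirement that state $k$ puts more than half its mass in window $k$. This requirement is a nonparametric counterpart of the prior means in [20]. Tests for deletions only or duplications only are also included. A test is *valid* at level $a\in(0,1)$ if it rejects with probability at most $a$ at every pair in $H_0$.

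Regularity is needed only at the alternative. Put $\mu_j=\sum_kF_{kj}$ and $f_{kj}=dF_{kj}/d\mu_j$. Call $\theta$ *$S$-regular* if, for every $j$ and $c\in\mathbb R^K$, the line splits into at most $S$ intervals on each of which $\sum_kc_kf_{kj}$ has $\mu_j$-a.e. constant sign in $\{-,0,+\}$. Points count as intervals.

Gaussian components with arbitrary means and variances are $2^{K+1}$-regular. Indeed, divide a nonzero combination by one of its exponentials, differentiate until that term disappears, and repeat. Rolle's theorem gives fewer than $2^K$ zeros. Regularity is preserved by strictly monotone distortions of the probes. We fix $S\ge2^{K+1}$ throughout.

For finite measures we write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 2.2. The test

For a cohort of size $n$, set
$$B_n=\left\lceil C_0S\,p^{4K}(\log np)^{11K^2}\right\rceil,\qquad 
\eta_n^2=\frac4n\left(3KpB_n\log(50np)+\log\frac{16n}{a}\right),$$
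where $C_0=C_0(K)$ comes from Lemma 2.2. A *grid* partitions each of the $p$ axes into at most $B_n$ intervals. Let $\mathcal A_n$ consist of all sets
$$\Big\{x:\ \sum_{k=1}^{2K}\prod_{j=1}^p h_{kj}(x_j)>0\Big\},$$
where the real functions $h_{kj}$ are constant on the intervals of some common grid. Call $\theta$ *compatible* with the empirical measure $\hat P$ if
$$\sup_{A\in\mathcal A_n}\Big|\sqrt{P_\theta(A)}-\sqrt{\hat P(A)}\Big|\le\eta_n .$$

The *grid test* rejects when no pair in $H_0$ is compatible with the two samples. It depends only on the order of the readings and window endpoints at each probe. Without windows it is a rank test.

Fitting on comparison sets goes back to Yatracos [21]. That one such set captures Hellinger distance up to a logarithm is shown in [17], and Compton and Valiant [9] combine this fact with normalized uniform convergence. The new difficulty here is that a compatible model may be arbitrarily rough, and so far from the truth in Hellinger distance.

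### 2.3. Power at every regular alternative

We need two lemmas. The first collects known facts: the Vapnik–Chervonenkis relative deviation inequality [6, Theorem 5.1] and a form of Warren's bound [13].

**Lemma 2.1.** (a) *If a class $\mathcal A$ cuts out at most $M$ subsets of any $2n$ points, then*
$$\Pr\Big(\sup_{A\in\mathcal A}\big|\sqrt{P(A)}-\sqrt{\hat P(A)}\big|>t\Big)\le8Me^{-nt^2/4}.$$

(b) *Any $N\ge m$ real polynomials of degree at most $p$ in $m$ variables have at most $(8epN/m)^m$ sign vectors.*

The second lemma removes the roughness without changing the hypothesis. Write $P^\pi$ for the law of the cell of the grid $\pi$ that contains an observation from $P$.

**Lemma 2.2.** *There is $C_0(K)$ with the following property. If $\theta$ is $S$-regular and $\theta'$ is arbitrary, then some $\theta''$ with the same summary as $\theta'$ satisfies*
$$H^2(P_\theta,P_{\theta''})\le3\sup_{\text{grids }\pi}H^2(P_\theta^\pi,P_{\theta'}^\pi)+\frac1n .$$

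Put $\Lambda_n=\big(pB_n\log(np)+\log(1/a)\big)\log n$. For fixed $K$, $S$ and $a$, this is polynomial in $p$ and $\log n$.

**Theorem 2.3.** *There is $C_1=C_1(K)$ such that the following hold for all $p$, $n_d$, $n_c$ and $H_0$.*

(a) *The grid test is valid at level $a$.*

(b) *Let $\theta^d,\theta^c$ be $S$-regular. Suppose every $(\vartheta^d,\vartheta^c)\in H_0$ satisfies*
$$n_gH^2(P_{\theta^g},P_{\vartheta^g})>C_1\Lambda_{n_g}$$
*for at least one $g\in\{d,c\}$. Then the grid test has power at least $1-a/\min(n_d,n_c)$ at $(\theta^d,\theta^c)$.*

(c) *Suppose some valid level-$a$ test with sample sizes $N_d,N_c$ has power at least $a+b$, with $b>0$, at an $S$-regular pair. Then the grid test has the power stated in* (b) *at that pair whenever*
$$n_g\ge3C_1b^{-2}\Lambda_{n_g}N_g\qquad(g=d,c).$$

The competitor in (c) may be designed with full knowledge of the alternative. A loss polynomial in $p$ is therefore to be expected, and it cannot be removed.

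**Proposition 2.4.** *Let $K=2$, let $p$ be a multiple of $3$, and let $H_0$ be $\alpha_2^d=\alpha_2^c\le1/2$. There is a family of Gaussian alternatives with two properties. Each member is detected with power $1-a$ by some valid test whose sample size does not depend on $p$. Every valid test with $n_d=n_c=o(p)$ has power at most $a+o(1)$ at some member.*

### 2.4. Rare variants

From now on $K=2$. We write $F_j$ and $G_j$ for the laws of probe $j$ in non-carriers and carriers, and $\varepsilon\le1/2$ for the carrier frequency. The null hypothesis is $\varepsilon^d=\varepsilon^c$, with all probe distributions unrestricted.

Fix $p\ge3$, $\beta\in(1/2,1)$ and $m_j,s_j>0$. We study power at the sparse model
$$\varepsilon=n^{-\beta+o(1)},\qquad F_j=N(0,1),\qquad G_j=N\big((m_j+o(1))\sqrt{2\log n},\ s_j^2\big).\tag{1}$$
Each probe may be observed through an unknown strictly monotone map, which can depend on $n$ and on the cohort.

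For $e_i\ge0$, let $\varphi_i(e_i)=(m_i+s_i\sqrt{e_i})^2$ and $c_j(e)=1-\beta-\sum_{i\ne j}e_i$. Define
$$\gamma_j(v,e)=c_j(e)-\frac12\max\Big\{0,\ \ 1-v^2-\sum_{i\ne j}\varphi_i(e_i),\ \ c_j(e)-\frac{(m_j-v)^2}{s_j^2}\Big\},$$
$$\gamma^*=\min_{j}\ \min_{0\le v\le m_j}\ \max_{e\ge0}\ \gamma_j(v,e).\tag{2}$$

The formula describes a game. The batch effect hides extra carriers by giving them the reading $v\sqrt{2\log n}$ at probe $j$. The statistician looks for them with thresholds on the other probes, which about $n^{c_j(e)}$ carriers exceed. The subtracted term is the exponent of the counting noise.

**Theorem 2.5.** *Let $P$ follow* (1).

(a) *Let $0<\gamma<\gamma^*$. Every sequence of two-state models $P'$ with $H^2(P,P')\le n^{-1+o(1)}$ has frequency $\varepsilon'=\varepsilon\,(1+O(n^{-\gamma}))$.*

(b) *Let $\gamma\ge0$, $\gamma>\gamma^*$ and $\delta=n^{-\gamma+o(1)}$. There are two-state models $P'$ with $\varepsilon'=(1+\delta)\varepsilon$ and $nH^2(P,P')\to0$. Among the probe distributions, only one $G_j$ is changed.*

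**Theorem 2.6.** *Let both cohorts have size $n$ and follow* (1) *with the same $\beta$, each with its own $m_j$ and $s_j$. Write $\gamma_d^*,\gamma_c^*$ for their exponents* (2)*. Suppose $|\varepsilon^d/\varepsilon^c-1|=n^{-\gamma+o(1)}$ with $\gamma\ge0$.*

(a) *If $\gamma<\min(\gamma_d^*,\gamma_c^*)$, the power of the grid test tends to $1$.*

(b) *If $\gamma>\gamma_g^*$, where $g$ is the cohort with the smaller frequency, every valid test has power at most $a+o(1)$.*

(c) *In particular, suppose the cohorts share the $m_j$, all $s_j=1$, and $\varepsilon^d/\varepsilon^c$ is a constant other than $1$. Put $r=\sum_jm_j^2$ and*
$$\rho(\beta)=\begin{cases}\beta-\tfrac12,&\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$
*The power of the grid test tends to $1$ if*
$$r-\max_jm_j^2>\rho(\beta).$$
*Under the reverse strict inequality, every valid test has power at most $a+o(1)$.*

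With known probe distributions, carriers are detectable when $r>\rho(\beta)$ [15, 10]. Arbitrary batch effects thus cost exactly the best probe, however strong it is. With $p$ equally good probes the required signal energy is multiplied by $p/(p-1)$. For the five-probe bins in the data analysis of [20], this factor is $5/4$.

### 2.5. Long segments

Define
$$\gamma_0=\max_{e\ge0}\ \min\Big\{\frac{1-\beta-e}2,\ \ \frac12-\beta-e+\frac{(\sqrt r+\sqrt e)^2}2\Big\}.$$

**Theorem 2.7.** *Keep the frequencies of Theorem 2.6, but let $p=n^{o(1)}$. In both cohorts let $F_j=N(0,1)$ and $G_j=N(m_{j,n}\sqrt{2\log n},1)$, up to monotone distortions. Suppose $\sum_jm_{j,n}^2\to r>0$ and $\max_j|m_{j,n}|\to0$.*

*If $\gamma<\gamma_0$, the power of the grid test tends to $1$. If $\gamma>\gamma_0$, every level-$a$ test has power at most $a+o(1)$, even when all probe distributions are known.*

## 3. Discussion

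Independence of the probes given the state is enough to make association testing robust to every batch effect. The price is one probe for a rare variant with a fixed relative risk. On the exponent scale, there is no price for a long segment with diffuse signal.

The results are statements about information. The powers of $p$ and $\log n$ in Theorem 2.3 are large, no efficient algorithm for the grid test is claimed, and no numerical study is reported. The explicit boundary is proved for two states and leaves the case of equality open. Batch effects that correlate the probes within a state lie outside the model, as they do in [20].

## 4. Appendix

### 4.1. Proof of theorem 2.3

(a) Grids have at most $(2n+1)^{pB_n}$ traces on $2n$ points. Given the trace, membership in a set of $\mathcal A_n$ is decided by $2n$ polynomials of degree $p$ in at most $2KpB_n$ variables. Apply Lemma 2.1(b), or the bound $2^{2n}$ if there are more than $2n$ variables. This gives $M\le(50np)^{3KpB_n}$.

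By Lemma 2.1(a), the true model of a cohort of size $n$ is incompatible with probability at most $a/(2n)$. This proves (a).

(b) Suppose both true models are compatible and the test accepts. Then some pair in $H_0$ is compatible. In either cohort, let $P$ be the true law and $P'$ the law from this pair. We have $|\sqrt{P(A)}-\sqrt{P'(A)}|\le2\eta_n$ on $\mathcal A_n$.

Fix a grid, with cell probabilities $q$ and $q'$. For $0<t<1$, the set $A_t=\{q'<(1-t)^2q\}$ belongs to $\mathcal A_n$. It satisfies $t\sqrt{P(A_t)}\le\sqrt{P(A_t)}-\sqrt{P'(A_t)}\le2\eta_n$. Hence
$$\sum_{q>q'}(\sqrt q-\sqrt{q'})^2=\int_0^12tP(A_t)\,dt\le\int_0^12t\min\{1,4\eta_n^2/t^2\}\,dt\le4\eta_n^2(1+\log n).$$
The same bound holds on $\{q<q'\}$.

Lemma 2.2 now gives a model $P''$ with the same summary as $P'$ and
$$H^2(P,P'')\le24\eta_n^2(1+\log n)+1/n\le C_1\Lambda_n/n .$$
Doing this in both cohorts gives a pair in $H_0$ that contradicts the assumption. So the test rejects whenever both true models are compatible.

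(c) Total variation is at most $H$, and $H^2$ is subadditive over products of probability measures. Every null pair therefore satisfies $N_dH_d^2+N_cH_c^2\ge b^2$, where $H_g$ is its distance from the truth in cohort $g$. So $H_g^2\ge b^2/(2N_g)$ for some $g$, and (b) applies. ∎

### 4.2. Proof of theorem 2.5

We may ignore the distortions. For (a), apply measurable left inverses to both $P$ and $P'$. For (b), apply the distortions to the constructed model. Such maps preserve the frequency and the product structure, and do not increase $H$.

Write $x\lesssim y$ for $x\le n^{o(1)}y$, and put $b_n=\sqrt{2\log n}$. Primes denote quantities under $P'$.

**Part (a).** Only finitely many thresholds are used, each a fixed multiple of $b_n$.

*Step 1: thresholds.* Each $\varphi_i$ is concave. Let $\bar e_i$ maximize $\varphi_i(t)-2t$ on $[0,1]$, and put $E=\prod_i[0,\bar e_i]$. Then $\varphi_i(e_i)\ge2e_i+m_i^2$ on $E$.

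A positive value of $\gamma_j$ forces $e_i\le1$ for $i\ne j$, and lowering $e_i$ to $\bar e_i$ does not decrease $\gamma_j$. So the maximum in (2) can be taken over $E$.

The sets $A_i(e_i)=\{x_i>b_n(m_i+s_i\sqrt{e_i})\}$ satisfy
$$G_i(A_i)=n^{-e_i+o(1)},\qquad F_i(A_i)=n^{-\varphi_i(e_i)+o(1)}=o(G_i(A_i)).$$
With $c(e)=1-\beta-\sum_ie_i$, define the continuous concave function
$$\sigma(e)=\min\Big\{c(e),\ \tfrac12c(e),\ c(e)-\tfrac12\Big(1-\sum_i\varphi_i(e_i)\Big)\Big\}.$$
Let $e^*$ maximize it on $E$. When $e_j=0$ we have $\sigma(e)=\gamma_j(m_j,e)$. Hence
$$\gamma^*\le\sigma(e^*)\le(1-\beta)/2<\beta.$$

*Step 2: an identity valid under every batch effect.* Fix $j$ and split the other probes into two nonempty groups. Let $U$ indicate that $X_i\in A_i(e_i)$ for all $i$ in the first group, and define $W$ likewise for the second. Put
$$V(e)=\mathrm{Cov}_P(U,W),\qquad R_j=(1-\varepsilon)G_j+\varepsilon F_j .$$
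Let $f,g$ be the means of $U$ in non-carriers and carriers, and let $\tilde f,\tilde g$ be those of $W$. Conditioning on the state gives the classical latent structure identities [16, 14]
$$V(e)=\varepsilon(1-\varepsilon)(g-f)(\tilde g-\tilde f),\qquad 
P\big[1_I(X_j)(U-PU)(W-PW)\big]=V(e)R_j(I)\tag{3}$$
for every interval $I$. They also hold under $P'$. Note that $V(e)=n^{c_j(e)-1+o(1)}$.

We compare the second identity under the two laws. For $|\psi|\le1$ and $h=H(P,P')$, Cauchy–Schwarz gives
$$|P'\psi-P\psi|\le2h\sqrt{P\psi^2}+h^2.\tag{4}$$
Under $P$, the covariances of $1_I(X_j)$ with $U$ and $W$ are at most $\varepsilon\lesssim n^{-1/2}$ in absolute value. By (4), replacing the centerings $P'U,P'W$ by $PU,PW$ therefore changes the primed expectation by $\lesssim n^{-1}$.

For $\psi=1_I(X_j)(U-PU)(W-PW)$, conditional independence gives
$$P\psi^2\lesssim F_j(I)f\tilde f+\varepsilon G_j(I)g\tilde g+\varepsilon^2 .$$
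Here we used that $(U-PU)^2$ has mean at most $3f+2\varepsilon^2$ in non-carriers and at most $2g$ in carriers, and similarly for $W$.

Set $\lambda(e)=V'(e)/V(e)$, which does not depend on $e_j$. Applying (4) and dividing by $V(e)$, we obtain
$$|\lambda(e)R_j'(I)-R_j(I)|\lesssim n^{-c_j(e)}\Big[1+\big(F_j(I)\,n^{1-\sum_{i\ne j}\varphi_i(e_i)}\big)^{1/2}+\big(G_j(I)\,n^{c_j(e)}\big)^{1/2}\Big].\tag{5}$$
In particular, for $0<t<\sigma(e)$,
$$\lambda(e)\,R_j'(A_j(e_j))=R_j(A_j(e_j))\,\big(1+O(n^{-t})\big).\tag{6}$$

*Step 3: comparing thresholds.* We claim that for $e\in E$ and $0<t<\sigma(e)$,
$$\lambda(e^*)=\lambda(e)\big(1+O(n^{-t})\big).\tag{7}$$
By concavity, $\sigma>t$ on the segment from $e$ to $e^*$. Divide the segment into finitely many short steps.

For consecutive points $x,y$, let $\tilde y$ be $y$ with its $j$th coordinate replaced by $x_j$. If the steps are short enough, uniform continuity gives $\sigma(\tilde y)>t$. Apply (6) at $x$ and at $\tilde y$. Both use the set $A_j(x_j)$, and $\lambda(\tilde y)=\lambda(y)$. Thus $\lambda(y)/\lambda(x)=1+O(n^{-t})$. Multiplying these ratios proves (7).

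*Step 4: using total mass.* Choose a fine mesh $0=v_0<\dots<v_L=m_j$ with $L\ge2$. Let $I_\ell=(b_nv_{\ell-1},b_nv_\ell]$, extending $I_1$ to $-\infty$ and $I_L$ to $+\infty$. With $u_\ell=(m_j-v_\ell)^2/s_j^2$,
$$F_j(I_\ell)\lesssim n^{-v_{\ell-1}^2},\qquad G_j(I_\ell)\lesssim n^{-u_\ell}.$$
Choose $e^\ell\in E$ with $e_j^\ell=0$ and $\gamma_j(v_\ell,e^\ell)\ge\gamma^*$. For a fine enough mesh, (5) gives
$$\lambda(e^\ell)R_j'(I_\ell)=R_j(I_\ell)+O(n^{-\gamma}).$$

Comparing the three terms of $\sigma(e^\ell)$ with those of $\gamma_j(v_\ell,e^\ell)$ shows that
$$\sigma(e^\ell)\ge\max\{\gamma^*/2,\ \gamma^*-u_\ell\}.$$
Also $R_j(I_\ell)\lesssim n^{-u_\ell}+n^{-\beta}$. So (7) lets us replace $\lambda(e^\ell)$ by $\lambda(e^*)$:
$$\lambda(e^*)R_j'(I_\ell)=R_j(I_\ell)+O(n^{-\gamma}).$$

Both $R_j$ and $R_j'$ are probability measures. Summing over $\ell$ and then using (6), we get, for every $j$,
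$$\lambda(e^*)=1+O(n^{-\gamma}),\qquad R_j'(A_j(e_j^*))=R_j(A_j(e_j^*))\big(1+O(n^{-\gamma})\big).\tag{8}$$
Moreover $R_j'(I_L)\to1$, while $P'(X_j\in I_L)\to0$. Their difference equals $(1-2\varepsilon')(G_j'-F_j')(I_L)$. Since $\varepsilon'\le1/2$, it follows that $\varepsilon'\to0$.

*Step 5: solving for the frequency.* Write $A_i=A_i(e_i^*)$, $h_i=R_i(A_i)$ and $x_i=P(X_i\in A_i)/h_i$. Then $x_i\to0$. Since $nh_i\gtrsim n^{c(e^*)}\ge n^{2\gamma^*}$, (4) and (8) give $x_i'-x_i=O(n^{-\gamma})$.

With $t=\varepsilon/(1-2\varepsilon)$ we have
$$G_i(A_i)=h_i\big[1+t(1-x_i)\big],\qquad F_i(A_i)=h_i\big[x_i-t(1-x_i)\big].$$
Substitute this in the first identity of (3), with $j=1$. The result is
$$V(e^*)=\varepsilon\,\Xi(\varepsilon,x)\prod_{i\ne1}h_i,$$
where $\Xi$ is a fixed function, smooth near the origin, with $\Xi(0,0)=1$. The same formula holds with primes. By (8),
$$|\log(\varepsilon'/\varepsilon)|\le C|\varepsilon'-\varepsilon|+O(n^{-\gamma}).$$
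Finally, $|\varepsilon'-\varepsilon|\le\max(\varepsilon,\varepsilon')\,|\log(\varepsilon'/\varepsilon)|$, and both frequencies tend to $0$. This proves (a).

**Part (b).** Let $j,v$ attain the minima in (2), and let $\nu$ be uniform on $[b_nv,b_nv+1]$. Take $\varepsilon'=(1+\delta)\varepsilon$ and $G_j'=(G_j+\delta\nu)/(1+\delta)$. Then
$$P'=P+Q-\delta\varepsilon\bigotimes_iF_i,\qquad Q=\delta\varepsilon\,\nu\otimes\bigotimes_{i\ne j}G_i .$$
If $f_P$ and $q$ are the densities of $P$ and $Q$, the triangle inequality gives
$$H^2(P,P')\le4(\delta\varepsilon)^2+2\int\min\{q,\ q^2/f_P\}.\tag{9}$$
The first term is $o(1/n)$ because $\beta>1/2$. For a large fixed $M$, the mass of $Q$ outside $|x|\le Mb_n$ is also $o(1/n)$.

Inside this ball and on the support of $q$, put $e_i=(x_i/b_n-m_i)^2/s_i^2$. Then $(x_i/b_n)^2\le\varphi_i(e_i)$. Uniformly,
$$nq\lesssim n^{c_j(e)-\gamma},\qquad nf_P\gtrsim n^{T},$$
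where $T$ is the larger of the last two entries of the maximum defining $\gamma_j(v,e)$.

The choice of $j,v$ gives $c_j(e)-\frac12\max(0,T)\le\gamma^*$. Use the bound $q$ when $T\le0$ and the bound $q^2/f_P$ when $T>0$. The integrand in (9) is then $\lesssim n^{-1-(\gamma-\gamma^*)}$. The ball has volume $n^{o(1)}$, so $nH^2\to0$. ∎

### 4.3. Proof of theorem 2.6

(a) Choose $\gamma<\gamma'<\min(\gamma_d^*,\gamma_c^*)$. Suppose the condition of Theorem 2.3(b) fails along a subsequence. Then a null pair with common frequency $\varepsilon'$ is within squared distance $n^{-1+o(1)}$ of the truth in both cohorts. Theorem 2.5(a) gives $\varepsilon^d/\varepsilon^c=1+O(n^{-\gamma'})$, a contradiction.

(b) Use Theorem 2.5(b) to raise the smaller frequency to the larger one. This gives a null pair whose joint sampling law is within $o(1)$ of the true one in total variation.

(c) Put $M_j^2=r-m_j^2$. Given $\sum_{i\ne j}e_i=t$, the largest value of $\sum_{i\ne j}\varphi_i(e_i)$ is $(M_j+\sqrt t)^2$. Let
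$$d_j(t)=\tfrac12-\beta-t+\tfrac12(M_j+\sqrt t)^2 .$$
For the maximizing $e$, we have $\gamma_j(v,e)>0$ for all $v$ whenever $t<1-\beta$ and $d_j(t)>0$. For every $e$ with sum $t$, we have $\gamma_j(0,e)\le\min\{1-\beta-t,\ d_j(t)\}$.

On $[0,1-\beta]$, the function $d_j$ is largest at $t=\min(M_j^2,1-\beta)$. Its value there has the sign of $M_j^2-\rho(\beta)$. So $\gamma^*>0$ if $\min_jM_j^2>\rho(\beta)$, and $\gamma^*<0$ under the reverse strict inequality. Apply (a) and (b) with $\gamma=0$. ∎

### 4.4. Proof of theorem 2.7

Suppose $\gamma<\gamma_0$. For fixed $L\ge3$, divide the probes into $L$ blocks whose signal energies tend to $r/L$. In each block, undo the distortions and take the normalized sum with weights $m_{j,n}$.

This map does not increase $H$, and it sends every two-state model to a two-state model with the same frequency. It sends the truth to (1) with $L$ probes, $m_j=\sqrt{r/L}$ and $s_j=1$.

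Let $e$ attain $\gamma_0$, so that $1-\beta-e>0$. Taking $e_i=e/(L-1)$ in (2) gives
$$\gamma^*\ge\min\Big\{\frac{1-\beta-e}2,\ \ \frac12-\beta-e+\frac{\big(\sqrt{r(1-1/L)}+\sqrt e\big)^2}{2}\Big\}.$$
This exceeds $\gamma$ for large $L$. Since $\Lambda_n=n^{o(1)}$, the proof of Theorem 2.6(a) applies.

Now suppose $\gamma>\gamma_0$. Raise the smaller frequency by the factor $1+\delta$ that makes the two equal, keeping all probe laws. The weighted sum of all probes is sufficient, so we may work in one dimension, with mixture density $f_P$ and carrier density $g$. As in (9),
$$H^2\le4(\delta\varepsilon)^2+2\delta^2\int\frac{(\varepsilon g)^2}{f_P}.$$
At distance $b_n\sqrt e$ from the carrier mean, the integrand is $\lesssim n^{-1+2w(e)}$, where $w(e)\le\gamma_0$ is the minimum in the definition of $\gamma_0$. The integrand is also at most $\varepsilon g$, so the far tails are negligible. Hence $nH^2\lesssim n^{1-2\beta}+n^{2(\gamma_0-\gamma)}\to0$. ∎

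### 4.5. Proof of lemma 2.2

Constants in this proof depend only on $K$.

*Step 1: reduction to one probe.* Let $\pi$ range over choices of partitions of the axes $j+1,\dots,p$ into at most $B_n$ intervals each. Let $D_j(\theta')$ be the supremum over $\pi$ of the squared Hellinger distance between the laws of
$$\big(X_1,\dots,X_j,\ \pi(X_{j+1},\dots,X_p)\big)$$
under $\theta$ and $\theta'$. Then $D_0$ is the supremum in the lemma, and $D_p=H^2(P_\theta,P_{\theta'})$.

It suffices to show that any $\theta'$ can be changed at probe $j$ alone, keeping its summary, to a model $\theta''$ with
$$D_j(\theta'')\le(1+1/p)\,D_{j-1}(\theta')+\frac1{3np}.\tag{10}$$
Applying (10) for $j=1,\dots,p$ then proves the lemma.

Fix $j$. Let $Q_k^\pi$ be $\alpha_k$ times the law of $(X_1,\dots,X_{j-1},\pi(X_{j+1},\dots,X_p))$ in state $k$ under $\theta$. Define $Q_k'^\pi$ in the same way under $\theta'$. For $z=(w,w')\in\mathbb R_+^{2K}$, put
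$$\Psi_\pi(z)=H^2\Big(\sum_kw_kQ_k^\pi,\ \sum_kw_k'Q_k'^\pi\Big).$$
This function is homogeneous of degree one. For an interval $J$, let $z_J=\big((F_{kj}(J))_k,(F_{kj}'(J))_k\big)$. Every partition $\mathcal J$ of axis $j$ into at most $B_n$ intervals satisfies
$$\sum_{J\in\mathcal J}\Psi_\pi(z_J)\le D_{j-1}(\theta')\quad\text{for all }\pi.\tag{11}$$

*Step 2: a polyhedral cover.* Let $\tau,\omega\in(0,1/3)$ and $L=\log(1/\tau)$. We construct a set $\Pi_0$ of $O(L^{2K})$ choices of $\pi$, and a cover of the simplex $\{z\ge0:|z|_1=1\}$ by $O(L^{2K+1}\omega^{-4K})$ polytopes, called pieces. Each piece is cut out of the simplex by at most $8K$ inequalities. For $z,\bar z$ in the same piece and every $\pi$, we will have
$$\Psi_\pi(z)\le\Psi_\pi(\bar z)+C\omega\sum_{\pi'\in\Pi_0}\Psi_{\pi'}(\bar z)+C\sqrt\tau.\tag{12}$$

Put $y=z+\tau\mathbf 1\in[\tau,2]^{2K}$. The triangle inequality for $H$ gives $|\Psi_\pi(y)-\Psi_\pi(z)|\le C\sqrt\tau$. Let $q_k,q_k'$ be densities of $Q_k^\pi,Q_k'^\pi$ with respect to the sum of these measures. For $y=(w,w')$,
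$$\Psi_\pi(y)=\int\frac{\ell_\pi(y)^2}{h_\pi(y)},$$
where
$$\ell_\pi(y)=\sum_kw_kq_k-\sum_kw_k'q_k',\qquad 
h_\pi(y)=\Big(\sqrt{\textstyle\sum_kw_kq_k}+\sqrt{\textstyle\sum_kw_k'q_k'}\Big)^2 .$$
Here $\ell_\pi$ is linear, while $h_\pi$ is increasing and homogeneous of degree one.

Cover $[\tau,2]^{2K}$ by $O(L^{2K})$ boxes $[y_0,2y_0]$. For one box, consider
$$M_\pi(y)=\int\frac{\ell_\pi(y)^2}{h_\pi(y_0)}.$$
These are a bounded family of positive semidefinite quadratic forms on $\mathbb R^{2K}$. On the box, $M_\pi/2\le\Psi_\pi\le M_\pi$.

Choose a basis $M_{\pi_1},\dots,M_{\pi_m}$ of their span from within the family, with absolute determinant at least half the supremum. This is a barycentric spanner [3], and $m\le4K^2$. By Cramer's rule, every $M_\pi$ has coefficients at most $2$ in absolute value in this basis. Write $\sum_iM_{\pi_i}(y)=|Ty|^2$ with a $2K\times2K$ matrix $T$. Then
$$M_\pi(y)\le2|Ty|^2\ \text{ on }\mathbb R^{2K},\qquad |Ty|^2\le2\sum_i\Psi_{\pi_i}(y)\le C\ \text{ on the box}.$$
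Let $\Pi_0$ collect the $\pi_i$ from all boxes.

Split the box into $O(\omega^{-2K})$ sub-boxes on which each coordinate varies by a factor at most $1+\omega$. Using dyadic shells, cover the ball containing the values of $Ty$ by $O(L\omega^{-2K})$ cubes. Choose them so that two points $x,\bar x$ of one cube satisfy $|x-\bar x|\le\omega(|\bar x|+\sqrt\tau)$.

A piece consists of the $z$ for which $y$ lies in a given sub-box and $Ty$ lies in a given cube. For two points of a piece,
$$\sqrt{\Psi_\pi(y)}\le\sqrt{1+\omega}\,\Big(\sqrt{\Psi_\pi(\bar y)}+\sqrt{M_\pi(y-\bar y)}\Big).$$
Therefore $\Psi_\pi(y)\le\Psi_\pi(\bar y)+C\omega(|T\bar y|^2+\tau)$, and (12) follows.

*Step 3: an affine selection on each interval.* This step uses the basis decomposition of parametric linear programming [19]. The cone over a piece has the form
$$Z=\{(w,w'):\ Uw+Vw'\le0\},$$
where $U$ and $V$ have at most $10K$ rows, including the nonnegativity constraints. For each set $I$ of $K$ rows with $V_I$ invertible, put $\Gamma_I=-V_I^{-1}U_I$. Whether $(w,\Gamma_Iw)\in Z$ is decided by the signs of the entries of $(U+V\Gamma_I)w$. This gives $O(1)$ linear forms in $w$ for each piece.

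Let $w(x)=(f_{kj}(x))_k$. By regularity, there is an interval partition $\mathcal J$ of axis $j$, refining the windows, on which all these forms of $w(x)$ have a.e. constant sign. Its size satisfies
$$|\mathcal J|\le CS\,L^{2K+1}\omega^{-4K}.\tag{13}$$

If $\mu_j(J)=0$, leave the $F_{kj}'$ unchanged on $J$. This interval contributes exactly $\Psi_\pi(z_J)$ to the squared distance.

Otherwise put $(\bar w,\bar w')=z_J/\mu_j(J)$ and choose a cone $Z$ containing it. The fibre of $Z$ over $\bar w$ is a polyhedron contained in the nonnegative orthant. Each of its points is a convex combination of vertices plus a recession vector. Thus
$$\bar w'=\sum_It_I\Gamma_I\bar w+\xi,\qquad t_I\ge0,\quad\sum_It_I=1,\quad V\xi\le0,$$
where the sum is over those $I$ with $(\bar w,\Gamma_I\bar w)\in Z$. Define
$$w''(x)=\sum_It_I\Gamma_Iw(x)+\xi\qquad(x\in J).$$

Since $\bar w$ is the $\mu_j$-average of $w(x)$ over $J$, each of our linear forms has the same sign at $\bar w$ as at almost every $w(x)$. Hence $z(x)=(w(x),w''(x))\in Z$ almost everywhere, and in particular $w''\ge0$. By linearity, $\int_Jz(x)\,d\mu_j=z_J$.

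Give $F_{kj}''$ the density $w_k''$ with respect to $\mu_j$ on $J$. Then $F_{kj}''(J)=F_{kj}'(J)$ for all $J\in\mathcal J$. So the $F_{kj}''$ are probability measures, and the summary is unchanged.

*Step 4: summation.* Apply (12) to $z(x)/|z(x)|_1$ and $z_J/|z_J|_1$. Multiply by $|z(x)|_1$ and integrate over $J$, using $\int_J|z(x)|_1\,d\mu_j=|z_J|_1$. Then sum over $J$. Since $\sum_J|z_J|_1=2K$, (11) gives
$$D_j(\theta'')\le(1+C\omega L^{2K})\,D_{j-1}(\theta')+C\sqrt\tau,$$
provided that $|\mathcal J|\le B_n$.

Take $\sqrt\tau=c/(np)$ and $\omega=c/(pL^{2K})$ with $c=c(K)$ small. This yields (10). By (13),
$$|\mathcal J|\le CS\,p^{4K}(\log np)^{8K^2+2K+1},$$
which is at most $B_n$ when $C_0$ is large enough. ∎

### 4.6. Proof of proposition 2.4

For $\zeta\in\{\pm1\}^p$, let an observation in cohort $g$ be
$$X=(z-\varepsilon^g)\,\zeta/\sqrt p+N(0,I_p),$$
where $z\sim\mathrm{Bernoulli}(\varepsilon^g)$, $\varepsilon^d=1/4$ and $\varepsilon^c=1/8$.

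Given $\zeta$, split the probes into three equal blocks and record whether each block sum of $\zeta_jX_j$ is positive. Under any two-state model, the central mixed moments of these three indicators satisfy
$$\frac{C_{12}C_{13}C_{23}}{C_{123}^2}=\frac{\varepsilon(1-\varepsilon)}{(1-2\varepsilon)^2}\qquad\text{whenever }C_{123}\ne0 .$$
The right side increases on $[0,1/2)$. The two alternative laws on $\{0,1\}^3$ do not depend on $p$ or $\zeta$, and both have $C_{123}\ne0$.

By continuity, there is a fixed $\eta>0$ such that no null pair is within $2\eta$ of both laws in total variation. Reject when both empirical laws are within $\eta$ of them. A sample size depending only on $a$ gives level $a$ and power $1-a$.

Pure $N(0,I_p)$ noise in both cohorts belongs to $H_0$. Mix the alternatives over uniform $\zeta$, with $n$ observations per cohort. Let $y_i$ be the centered labels, and let primes denote independent copies. For $2n<p$, the second moment of the likelihood ratio against pure noise is
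$$\mathbb E\exp\Big(\frac{\zeta\cdot\zeta'}p\sum_{i=1}^{2n}y_iy_i'\Big)\le\mathbb E\exp\Big(n\Big(\frac{\zeta\cdot\zeta'}p\Big)^2\Big)\le\Big(1-\frac{2n}p\Big)^{-1/2},$$
by Hoeffding's lemma. This tends to $1$ when $n=o(p)$. The average power of a valid test is then at most $a+o(1)$. ∎
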